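# A short proof of the self-normalized central limit theorem for sparse and dense longitudinal models

Claude

*Autonomous unpublished manuscript*

## Summary

Kim & Zhao (2013) showed that a kernel estimate of a longitudinal mean, suitably centred and self-normalized, is asymptotically standard normal for both sparse and dense data. Their proof treats the two designs separately and imports a uniform convergence rate. We give a self-contained proof that needs no case distinction and uses only Lyapunov's theorem and elementary inequalities. The result is pointwise, and assumes independently sampled observation times, a continuous symmetric kernel with bounded support, local smoothness, a nondegenerate subject effect and bounded fourth moments. Our bandwidth conditions are weaker than the original ones and also admit intermediate and mixed designs. Short additional arguments recover the other two theorems of that paper.

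**Keywords:** Dense longitudinal data; Kernel smoothing; Lyapunov condition; Self-normalization; Sparse longitudinal data.

## 1. Introduction

A longitudinal study may record a handful of measurements on each subject, or enough to trace out a curve. Both situations are described by the model

$$
Y_{ij}=\mu(X_{ij})+\upsilon_i(X_{ij})+\sigma(X_{ij})\varepsilon_{ij}\quad(i=1,\ldots,n;\ j=1,\ldots,n_i).\tag{1}
$$

Here $\mu$ is the population mean and the observation times $X_{ij}$ have density $f$. The trajectories $\upsilon_i$ have mean zero and covariance function $\gamma$, and the errors $\varepsilon_{ij}$ have mean zero and unit variance.

The behaviour of a kernel estimate of $\mu$ depends on the counts $n_i$. Li & Hsing (2010) derived uniform convergence rates for general counts, and Zhang & Wang (2016) obtained normal limits under general weighting schemes. Kim & Zhao (2013, Theorem 2) proved that one self-normalized statistic has a standard normal limit under both sparse and dense sampling. Chen & Yao (2017) carried this approach over to time-varying coefficient models, and Lou & Wu (2026) constructed unified simultaneous bands by Gaussian approximation. For related results on kernel regression with clustered data, see Shimizu (2024) and Noack et al. (2026).

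The proof of Kim & Zhao has three parts. It establishes a separate normal limit for each design, using five types of mixed fourth moment in the dense case. It controls the residuals through Theorem 3.1 of Li & Hsing (2010), an almost sure uniform rate whose proof involves truncation and increasingly fine grids. It then checks, for each design, that this rate is fast enough.

We replace these parts by a comparison with one bounded quantity, the average absolute kernel weight of a subject. This comparison verifies Lyapunov's condition without expanding any fourth power. It also shows that the fitted curve need only be consistent, at no particular rate, within a fixed multiple of the bandwidth from the point of interest. That follows from Chebyshev's inequality on a fixed finite grid.

The statistic and the split of its variance into diagonal and off-diagonal terms are due to Kim & Zhao. Clearing the denominator of a ratio is the device of Fieller (1954), and the grid step is the standard equicontinuity argument (Newey, 1991). Our contribution is the reduction of the theorem to these elementary steps.

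## 2. Motivation

For a kernel $K$ vanishing outside $[-L,L]$ and a bandwidth $b=b_n\to0$, the estimator is

$$
\hat\mu_n(z)=\frac{\sum_{i=1}^n n_i^{-1}\sum_{j=1}^{n_i}Y_{ij}K\{(X_{ij}-z)/b\}}{\sum_{i=1}^n n_i^{-1}\sum_{j=1}^{n_i}K\{(X_{ij}-z)/b\}}.\tag{2}
$$

Fix an interior point $x$ of the support of $f$. Let $H_n$ be the denominator of (2) at $z=x$, and put $K_{ij}=K\{(X_{ij}-x)/b\}$, $\psi_K=\int K^2(u)\,du$ and

$$
\theta_n=\mu(x)+b^2\rho(x),\qquad \rho(x)=\left\{\frac{\mu''(x)}2+\frac{\mu'(x)f'(x)}{f(x)}\right\}\int u^2K(u)\,du .
$$

With each subject we associate three averages,

$$
W_i=\frac1{n_i}\sum_{j=1}^{n_i}(Y_{ij}-\theta_n)K_{ij},\quad
R_i=\frac1{n_i}\sum_{j=1}^{n_i}\{Y_{ij}-\hat\mu_n(X_{ij})\}K_{ij},\quad
A_i=\frac1{n_i}\sum_{j=1}^{n_i}|K_{ij}|,
$$

where terms with $K_{ij}=0$ count as zero. Write $W$, $R$ and $A$ for the corresponding vectors, and $\|\cdot\|$ for the Euclidean norm. The self-normalizer of Kim & Zhao is $U_n(x)=\|R\|/|H_n|$. Since $\hat\mu_n(x)-\theta_n=\sum_iW_i/H_n$,

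$$
\frac{\hat\mu_n(x)-\mu(x)-b^2\rho(x)}{U_n(x)}=\operatorname{sgn}(H_n)\,\frac{\sum_{i=1}^nW_i}{\|R\|}.\tag{3}
$$

The numerator on the right is a sum of independent variables, with no remainder term. Moreover, $|R_i-W_i|\le\Delta_nA_i$, so the triangle inequality gives

$$
\bigl|\,\|R\|-\|W\|\,\bigr|\le\Delta_n\|A\|,\qquad \Delta_n=\sup_{|u|\le L}|\hat\mu_n(x+bu)-\theta_n|.\tag{4}
$$

The key fact is that $E\|A\|^2$ and $E\|W\|^2$ have the same order whatever the counts, namely

$$
N_n=nb(b+\tau_n),\qquad \tau_n=\frac1n\sum_{i=1}^nE(1/n_i).
$$

This has two consequences. First, $W_i$ is dominated in fourth moment by the bounded variable $A_i$. As for bounded summands, Lyapunov's condition therefore holds as soon as $N_n\to\infty$. Second, (4) lets us replace $\|R\|$ by $\|W\|$ as soon as $\Delta_n=o_p(1)$. By comparison, the original proof needs a uniform error of order $o_p(b)$ in the dense case.

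## 3. A unified argument for sparse and dense data

### 3·1. The self-normalized central limit theorem

**Theorem 1.** *Let Assumption 1 in the Appendix hold. If $b\to0$, $N_n\to\infty$ and $nb^3=O(N_n^{1/2})$, then*

$$
\{\hat\mu_n(x)-\mu(x)-b^2\rho(x)\}/U_n(x)\to N(0,1)\quad\textit{in distribution}.\tag{5}
$$

Theorem 1 contains Theorem 2 of Kim & Zhao (2013). Our Assumption 1 follows from theirs, and their two settings are checked as follows.

(i) For sparse data, the $n_i$ are independent with a fixed common law and finite mean, $nb/\log n\to\infty$ and $\sup_n nb^5<\infty$. Then $b\to0$ and $\tau_n=\tau=E(1/n_1)>0$. Hence $N_n\ge\tau nb\to\infty$ and $nb^3/N_n^{1/2}\le(nb^5/\tau)^{1/2}$.

(ii) For dense data, $n_i\ge M_n$, $M_nb\to\infty$, $nb^2/\log n\to\infty$ and $\sup_n nb^4<\infty$. Then $b\to0$, $N_n\ge nb^2\to\infty$ and $nb^3/N_n^{1/2}\le(nb^4)^{1/2}$.

*Remark 1.* The logarithmic factors play no role, and (ii) uses no information about the counts. Under Assumption 1, therefore, (5) holds for any mixture of sparsely and densely observed subjects if $nb^2\to\infty$ and $\sup_n nb^4<\infty$. The kernel may take negative values, which the cited theorem of Li & Hsing (2010) does not allow as stated.

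### 3·2. Limiting variances and recursive estimates

The same estimates yield the remaining two theorems of Kim & Zhao (2013) under their original conditions:

- (S) the $n_i$ have a fixed common law, $nb\to\infty$ and $\sup_n nb^5<\infty$;
- (D) $n_i\ge M_n$, $M_nb\to\infty$, $nb\to\infty$ and $\sup_n nb^4<\infty$.

Let $\hat\mu_m$ be the estimator (2) computed from subjects $1,\ldots,m$ with the same bandwidth $b$. For fixed $0<c<1$, their second normalizer, which adapts ideas of Lobato (2001) and Shao (2010), is

$$
V_n(x)=n^{-3/2}\Bigl[\sum_{m=\lfloor cn\rfloor}^n m^2\{\hat\mu_m(x)-\hat\mu_n(x)\}^2\Bigr]^{1/2}.
$$

**Theorem 2.** *Let Assumption 1 hold, together with* (S) *or* (D). *Then* (5) *holds, as do the following limits in distribution.*

(i) *Under* (S), $(nb)^{1/2}\{\hat\mu_n(x)-\theta_n\}\to N[0,\tau\psi_K\{\gamma(x,x)+\sigma^2(x)\}/f(x)]$.

(ii) *Under* (D), $n^{1/2}\{\hat\mu_n(x)-\theta_n\}\to N\{0,\gamma(x,x)\}$.

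(iii) *Under either condition, with $B$ a standard Brownian motion,*

$$
\{\hat\mu_n(x)-\theta_n\}/V_n(x)\to B_1\Big/\Bigl\{\int_c^1(B_t-tB_1)^2\,dt\Bigr\}^{1/2}.
$$

The proof of (iii) avoids the fourth-moment tightness calculation of the original. Only an integral of the partial-sum process is involved, so convergence in $L^2[0,1]$ suffices. This is a familiar principle for integral functionals (Cremers & Kadelka, 1986).

## Appendix: Regularity conditions and proofs

**Assumption 1.**

(i) The kernel $K$ is continuous and symmetric, vanishes outside $[-L,L]$, and integrates to one.

(ii) The families $\{\upsilon_i\}$, $\{X_{ij}\}$ and $\{\varepsilon_{ij}\}$ are mutually independent, and each has independent and identically distributed members. The counts $n_i\ge1$ are independent of these families and of each other. They may be nonrandom, and their laws may depend on $i$ and $n$.

(iii) At $x$, the density $f$ is positive and differentiable, $\mu$ is twice differentiable, and $\sigma^2$ is continuous. At $(x,x)$, the function $\gamma$ is positive and continuous.

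(iv) The moment $E\{|\upsilon_i(z)+\sigma(z)\varepsilon_{ij}|^4\}$ is bounded for $z$ near $x$.

The independence of the counts in (ii) is implicit in Kim & Zhao (2013), whose moment calculations use it. Below, $n$ is large and $C$ denotes constants free of $i$ and $n$. We write $a_n\approx a_n'$ when $a_n/a_n'\to1$. Kernel moments are evaluated by the substitution $z=x+bu$. Ratios may be defined arbitrarily when a denominator vanishes, since the proofs show that the probability of this tends to zero.

### Proof of Theorem 1

*Step 1: the sums of $W_i$ and $W_i^2$.* Given the observation times, the mean of $(Y_{ij}-\theta_n)(Y_{ij'}-\theta_n)$ is

$$
\{\mu(X_{ij})-\theta_n\}\{\mu(X_{ij'})-\theta_n\}+\gamma(X_{ij},X_{ij'})+\sigma^2(X_{ij})1(j=j').
$$

The first term is uniformly $o(1)$ where $K_{ij}K_{ij'}\ne0$. Hence the mean of $(Y_{ij}-\theta_n)(Y_{ij'}-\theta_n)K_{ij}K_{ij'}$ equals $\alpha_n$ for $j=j'$ and $\beta_n$ for $j\ne j'$, where

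$$
\alpha_n\approx bf(x)\psi_K\{\gamma(x,x)+\sigma^2(x)\},\qquad \beta_n\approx b^2f^2(x)\gamma(x,x).\tag{6}
$$

Counting diagonal and off-diagonal terms,

$$
\begin{aligned}
E(W_i^2)&=E(1/n_i)\,\alpha_n+\{1-E(1/n_i)\}\,\beta_n,\\
E(A_i^2)&=E(1/n_i)\,E(K_{11}^2)+\{1-E(1/n_i)\}\,(E|K_{11}|)^2 .
\end{aligned}\tag{7}
$$

Both $E(K_{11}^2)$ and $E|K_{11}|$ are $O(b)$, so (6) and (7) give $E(A_i^2)\le CE(W_i^2)$. Put $s_n^2=E\|W\|^2$. For $b\le1$, the number $\tau_n+(1-\tau_n)b$ lies between $(b+\tau_n)/2$ and $b+\tau_n$. Thus

$$
N_n/C\le s_n^2\le CN_n,\qquad E\|A\|^2\le Cs_n^2.\tag{8}
$$

Minkowski's inequality, applied given $n_i$ and the observation times, and Assumption 1(iv) yield $E(W_i^4)\le CE(A_i^4)$. Since $A_i\le\sup|K|$ and $s_n\to\infty$,

$$
\sum_{i=1}^nE(W_i^4)\le CE\|A\|^2=O(s_n^2)=o(s_n^4).\tag{9}
$$

The $W_i$ have the common mean $d_n=b\int\{\mu(x+bu)-\theta_n\}f(x+bu)K(u)\,du$. Uniformly in $|u|\le L$, the factor multiplying $K(u)$ is

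$$
bu\,\mu'(x)f(x)+b^2\bigl[u^2\{\mu''(x)f(x)/2+\mu'(x)f'(x)\}-\rho(x)f(x)\bigr]+o(b^2).
$$

The first term integrates to zero against $K$ by symmetry, and the second by the definition of $\rho(x)$. Hence $nd_n=o(nb^3)=o(s_n)$, and $\operatorname{var}(\sum_iW_i)=s_n^2-nd_n^2\approx s_n^2$.

By (9) and $E\{(W_i-d_n)^4\}\le16E(W_i^4)$, Lyapunov's theorem applies. Also, (9) gives $\operatorname{var}(\|W\|^2)=o(s_n^4)$. Therefore

$$
s_n^{-1}\sum_{i=1}^nW_i\to N(0,1)\ \text{ in distribution},\qquad \|W\|/s_n\to1\ \text{ in probability}.\tag{10}
$$

*Step 2: consistency near $x$.* Since $N_n\le2nb$, we have $nb\to\infty$. For $k=0,1$ and $|u|\le L$, define

$$
F_k(u)=\frac1{nb}\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}Y_{ij}^k\,K\Bigl(\frac{X_{ij}-x}b-u\Bigr).
$$

Then $\hat\mu_n(x+bu)=F_1(u)/F_0(u)$ and $H_n=nbF_0(0)$. For fixed $u$, the mean of $F_k(u)$ tends to $\mu^k(x)f(x)$. By Jensen's inequality, each inner average has second moment at most that of one of its terms, which is $O(b)$. Independence of the subjects then gives $\operatorname{var}\{F_k(u)\}=O\{(nb)^{-1}\}\to0$.

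Let $\omega$ be the modulus of continuity of $K$. For $u,u'\in[-L,L]$ with $|u-u'|\le\delta$,

$$
|F_k(u)-F_k(u')|\le\omega(\delta)D_k,\qquad D_k=\frac1{nb}\sum_{i=1}^n\frac1{n_i}\sum_{j=1}^{n_i}|Y_{ij}|^k\,1(|X_{ij}-x|\le2Lb),
$$

and $E(D_k)\le C$. Apply Chebyshev's inequality at the points of a fixed finite $\delta$-net of $[-L,L]$, and Markov's inequality to $D_k$. For each $\eta>0$ this gives

$$
\limsup_{n\to\infty}\ \operatorname{pr}\Bigl\{\sup_{|u|\le L}|F_k(u)-\mu^k(x)f(x)|>2\eta\Bigr\}\le C\omega(\delta)/\eta .
$$

Letting $\delta\to0$ shows that the supremum is $o_p(1)$. As $f(x)>0$ and $\theta_n\to\mu(x)$,

$$
\Delta_n=o_p(1),\qquad H_n=nbf(x)\{1+o_p(1)\}.\tag{11}
$$

*Step 3: conclusion.* By (8), $\|A\|=O_p(s_n)$. Hence (4), (10) and (11) give $\|R\|/s_n\to1$ in probability and $\operatorname{pr}(H_n>0)\to1$. The result follows from (3), (10) and Slutsky's lemma. $\square$

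### Proof of Theorem 2

Both conditions imply $b\to0$ and $nb^3=O(N_n^{1/2})$, as in §3·1. The hypothesis $N_n\to\infty$ was used above only to obtain $nb\to\infty$ and $\sum_iE(W_i^4)=o(s_n^4)$. It holds under (S).

Under (D), we check the fourth-moment bound directly. Given $n_i$, the number $\nu_i$ of times $X_{ij}$ within $Lb$ of $x$ is binomial with mean $\lambda_i\le Cn_ib$. Since $n_ib\ge1$ for large $n$,

$$
E(\nu_i^4\mid n_i)\le\lambda_i+7\lambda_i^2+6\lambda_i^3+\lambda_i^4\le C(n_ib)^4 .
$$

As $A_i\le C\nu_i/n_i$, we obtain $\sum_iE(W_i^4)=O(nb^4)=O(s_n^4/n)$. Thus (5), (10) and (11) hold under both conditions.

By (6) and (7), uniformly in $i$, $E(W_i^2)\approx\tau\alpha_n$ under (S) and $E(W_i^2)\approx\beta_n$ under (D). Parts (i) and (ii) now follow from (10), (11) and $\hat\mu_n(x)-\theta_n=\sum_iW_i/H_n$.

For (iii), let $Z_n(t)=s_n^{-1}\sum_{i\le nt}W_i$. We have $E(W_i^2)\approx s_n^2/n$ uniformly in $i$, and $nd_n=o(s_n)$. Lyapunov's theorem on disjoint blocks therefore shows that the finite-dimensional laws of $Z_n$ converge to those of $B$. The same two facts give

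$$
E[\{Z_n(t)-Z_n(t')\}^2]\le C(|t-t'|+1/n).\tag{12}
$$

We use the following approximation theorem for random elements of a separable metric space (Billingsley, 1999, Theorem 3.2). Suppose that $\zeta_{nk}\to\zeta^{(k)}$ in distribution as $n\to\infty$, and that $\zeta^{(k)}\to\zeta$ in distribution as $k\to\infty$. If also $\lim_k\limsup_n\operatorname{pr}\{\operatorname{dist}(\zeta_{nk},\zeta_n)>\eta\}=0$ for every $\eta>0$, then $\zeta_n\to\zeta$ in distribution.

Approximate $Z_n(t)$ by the step function $Z_n(\lceil kt\rceil/k)$, and likewise for $B$. By (12), the mean integrated squared errors are at most $C(1/k+1/n)$ and $1/k$, respectively. Hence $\{Z_n(1),Z_n\}\to(B_1,B)$ in distribution in $\mathbb R\times L^2[0,1]$.

Let $H_m$ be the denominator of $\hat\mu_m(x)$. Its independent summands have mean $E(K_{11})\approx bf(x)$ and variance $O(b)$. As in the original proof, Kolmogorov's inequality gives

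$$
\max_{m\le n}|H_m-mE(K_{11})|=O_p\{(nb)^{1/2}\}=o_p(nb).
$$

Put $c_n=\lfloor cn\rfloor/n$. Since $\hat\mu_m(x)-\theta_n=\sum_{i\le m}W_i/H_m$, uniformly in $c_n\le t\le1$,

$$
Q_n(t)=\lfloor nt\rfloor\,bf(x)\{\hat\mu_{\lfloor nt\rfloor}(x)-\theta_n\}/s_n=\{1+o_p(1)\}Z_n(t).
$$

The term $m=n$ in $V_n(x)$ vanishes, so

$$
\frac{\hat\mu_n(x)-\theta_n}{V_n(x)}=\frac{Q_n(1)}{\bigl[\int_{c_n}^1\{Q_n(t)-n^{-1}\lfloor nt\rfloor Q_n(1)\}^2\,dt\bigr]^{1/2}} .
$$

By (12), $\sup_tE\{Z_n^2(t)\}\le C$. Replacing $Q_n$ by $Z_n$, $\lfloor nt\rfloor/n$ by $t$, and $c_n$ by $c$ therefore changes the numerator and the denominator by $o_p(1)$. Because $\int_c^1(B_t-tB_1)^2\,dt>0$ almost surely, the continuous mapping theorem gives (iii). $\square$

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. New York: Wiley.

Chen, Y. & Yao, W. (2017). Unified inference for sparse and dense longitudinal data in time-varying coefficient models. *Scand. J. Statist.* **44**, 268–284.

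Cremers, H. & Kadelka, D. (1986). On weak convergence of integral functionals of stochastic processes with applications to processes taking paths in $L_p^E$. *Stoch. Proces. Appl.* **21**, 305–317.

Fieller, E. C. (1954). Some problems in interval estimation. *J. R. Statist. Soc.* B **16**, 175–185.

Kim, S. & Zhao, Z. (2013). Unified inference for sparse and dense longitudinal models. *Biometrika* **100**, 203–212.

Li, Y. & Hsing, T. (2010). Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data. *Ann. Statist.* **38**, 3321–3351.

Lobato, I. N. (2001). Testing that a dependent process is uncorrelated. *J. Am. Statist. Assoc.* **96**, 1066–1076.

Lou, Z. & Wu, W. B. (2026). Simultaneous inference for mean curves of functional and longitudinal data: a unified theory. *Statist. Sinica* **36**, 79–100.

Newey, W. K. (1991). Uniform convergence in probability and stochastic equicontinuity. *Econometrica* **59**, 1161–1167.

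Noack, C., Olma, T. & Rothe, C. (2026). Inference in regression discontinuity designs with clustered data. arXiv:2603.18870.

Shao, X. (2010). A self-normalized approach to confidence interval construction in time series. *J. R. Statist. Soc.* B **72**, 343–366.

Shimizu, Y. (2024). Nonparametric regression under cluster sampling. arXiv:2403.04766.

Zhang, X. & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Ann. Statist.* **44**, 2281–2321.
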